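# Gaussian Fading Is the Worst Slow Nondegenerate MIMO Fading Unless the Receiver Has More Antennas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study peak-power limited non-coherent channels with $T$ transmit and $R$ receive antennas. The fading is stationary, has finite variance, satisfies a full-rank condition, and is band-limited with Doppler bandwidth less than $1/(3RT)$. For $T\ge R$ we compute the capacity pre-log of Gaussian fading with arbitrary mean and space-time correlation, and show that no fading in this class with the same mean and spectrum has a smaller pre-log. For $R>T$ we determine the pre-log of every fading law in the class: it is $T$ minus the information dimension rate of the fading matrix given its column space. In that case Gaussian fading need not be the worst. Spatially IID Rayleigh fading attains the coherent pre-log $T$, while double-scattering fading with the same spectrum falls strictly below it.

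## I. Introduction

Koch and Lapidoth [1] proved that a single-antenna fading process with no mass point at zero has a pre-log at least that of the Gaussian process with the same spectrum. A designer who knows only the spectrum can therefore rely on the Gaussian model at high signal-to-noise ratio (SNR). We ask whether this remains true for multiple-input multiple-output (MIMO) channels. For slow, nondegenerate, band-limited fading, we show that it holds for all spectra if, and only if, the transmitter has at least as many antennas as the receiver.

### A. Channel Model

The input $x_k\in\mathbb C^T$ and the output $Y_k\in\mathbb C^R$ are related by
$$Y_k=H_kx_k+Z_k,\qquad \|x_k\|\le1 .$$
The noise entries are IID circularly-symmetric Gaussians of variance $\epsilon^2=1/\rho$, where $\rho\ge1$ is the SNR. The fading, the noise and the input are independent. The terminals know only the law of the fading.

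The $R\times T$ matrices $H_k$ form a stationary process with finite second moments and arbitrary mean. Viewing $H_k$ as a vector in $\mathbb C^{RT}$, we denote its matrix-valued spectral distribution function by $F$, and the derivative by $F'$. The fading has *bandwidth at most $\beta$* if $dF$ is supported in $[-\beta/2,\beta/2]$. It is *Gaussian* if $\{H_k-\mathsf EH_k\}$ is a circularly-symmetric Gaussian process. We do not assume ergodicity, but our counterexamples are ergodic.

Let $m=\min\{T,R\}$. The fading is *nondegenerate* if
$$\Pr[\operatorname{rank}(H_0B)<m]=0\quad\text{for every $T\times m$ matrix $B$ of rank $m$.}\tag{1}$$
For $T=R=1$ this is the condition of [1]. It holds whenever $H_0$ has a density. It also passes to the Gaussian fading with the same mean and spectrum, whose marginal has a density on the complex affine hull of the support of $H_0$.

### B. The Pre-Log

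We define
$$C(\rho)=\limsup_{n\to\infty}\frac1n\sup I(X_1^n;Y_1^n),\qquad \Pi=\limsup_{\rho\to\infty}\frac{C(\rho)}{\log\rho},$$
with the supremum over inputs that obey the peak constraint. We write $\Pi_{\rm G}$ for the pre-log of the Gaussian fading with the same mean and spectrum as $\{H_k\}$.

Lapidoth [2] found $\Pi_{\rm G}$ for $T=R=1$. For $R=1$ and independent paths, $\Pi_{\rm G}$ was found in [3], and $\Pi\ge\Pi_{\rm G}$ was proved in the journal version of [1]. For spatially IID Gaussian fading, the lower bound $m(1-m\beta)$ is due to Etkin and Tse [4]; see also [5]. The exact pre-log of stationary MIMO fading is listed as unknown in [6].

More is known for block fading. Extra receive antennas can raise the Gaussian pre-log when the fading varies within a block [7], [8]. When it is constant within a block, all laws of finite variance and finite differential entropy have the same pre-log [9].

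### C. The Main Results

For a fixed matrix $B$, let $F_B$ be the spectral distribution function of $\{H_kB\}$. It is determined by $F$ and $B$.

**Theorem 1.** *Let $T\ge R$, and let the fading be nondegenerate with bandwidth at most $\beta<1/(3RT)$. Then*
$$\Pi\ \ge\ \Pi_{\rm G}=R-\min_B\int_{-1/2}^{1/2}\operatorname{rank}F_B'(\lambda)\,d\lambda,\tag{2}$$
*where $B$ ranges over the $T\times R$ matrices with orthonormal columns.*

Let $[U]$ denote $U$ with all real and imaginary parts rounded to multiples of $\epsilon$, and let $\operatorname{Ent}$ denote Shannon entropy. For random sequences put
$$\mathcal H(U|V)=\operatorname{Ent}\big([U_1],\dots,[U_n]\,\big|\,[V_1],\dots,[V_n]\big).$$
For jointly stationary sequences put $r_\rho(U|V)=\lim_n\mathcal H(U|V)/n$. The unconditional versions are defined likewise. The limit of $r_\rho(U)/\log\rho$ is the information dimension rate of Geiger and Koch [10], counted in complex dimensions. Unlike them, we also quantize the conditioning sequence.

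**Theorem 2.** *Let $R\ge T$, and let the fading be nondegenerate with bandwidth at most $\beta<1/(2T^2)$. Let $P_k$ be the orthogonal projection onto the column space of $H_k$. Then*
$$C(\rho)=T\log\rho-r_\rho(H|P)+o(\log\rho).\tag{3}$$
*The error term is $O(1)$ if $\mathsf E\log\det(H_0^\dagger H_0)>-\infty$. In particular,*
$$T-T^2\beta\ \le\ \Pi=T-\liminf_{\rho\to\infty}\frac{r_\rho(H|P)}{\log\rho}\ \le\ T.$$

Gaussian fading maximizes the dimension of $H$ for a given spectrum. It need not maximize the conditional dimension in (3).

**Theorem 3.** *Let $R>T$ and $0<\beta<1/(2T^2)$.*

*(a) Suppose that the entries of $H$ are independent processes. Suppose that each is sampled from a mean-square continuous, stationary and ergodic continuous-time process whose spectral support lies in $[-\beta/2,\beta/2]$ and contains both endpoints. Then the fading is nondegenerate and $\Pi=T$.*

*(b) Let $0<a<\beta$ and $H_k=T^{-1/2}G_k\tilde G_k$, where $G$ is $R\times T$, $\tilde G$ is $T\times T$, and the two are independent. Let each factor have IID zero-mean Gaussian entry processes. Let their spectral densities be positive almost everywhere on centered bands of widths $\beta-a$ and $a$, respectively, and zero elsewhere. Then the fading is ergodic and nondegenerate, its entries are uncorrelated processes, and*
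$$\Pi=T-T^2a<T=\Pi_{\rm G}.$$

*(c) There is a single spectrum of bandwidth $\beta$ for which $\Pi_{\rm G}=T$, while the infimum of $\Pi$ over nondegenerate ergodic zero-mean fading is $T-T^2\beta$.*

The law in (b) is a double-scattering model in the sense of [11].

The proofs borrow three ideas. Conditionally independent copies are a standard tool for entropy inequalities [12]. Lemma 4 uses Brockett's double-bracket flow [13]. The proof of Theorem 3(a) adapts to entire functions a principle of blind identification: an irreducible, column-reduced polynomial matrix with equal column degrees is determined by its column space up to a constant factor [14].

Section II collects the tools. Section III gives a lower bound on capacity, and Sections IV and V give the upper bounds for Theorems 2 and 1. Section VI proves Theorem 3.

## II. Preliminaries

Logarithms are natural, and matrix norms are Frobenius norms. Constants $c$ may change from line to line, but do not depend on $n$, $\rho$ or the input law. We write $a\lesssim b$ if $a\le b+n\,o(\log\rho)$ for all $n\ge n_0(\rho)$, uniformly in the input law. Sequences inside an entropy run from $1$ to $n$.

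### A. Quantization

**Lemma 1.** *Let $U\in\mathbb C^p$ be random, and let $\hat U$ be a function of $V$.*

*(a) We have $\operatorname{Ent}([U]|V)\le(2p+1)\,\mathsf E\log^+(\|U-\hat U\|/\epsilon)+c$.*

*(b) Let $M\ge1$ be random. If $\|U-\hat U\|\le M\epsilon$ whenever $M\epsilon\le1$, then*
$$\operatorname{Ent}([U]|V)\le c\big(1+\mathsf E\min\{\log M,\log\rho\}+\mathsf E\log^+\|U\|\big).$$

*Proof.* Let $L=\lceil\log^+(\|U-\hat U\|/\epsilon)\rceil$. Given $V$ and $L$, the variable $[U]$ takes at most $ce^{2pL}$ values. Comparison with a geometric law gives $\operatorname{Ent}(L)\le\mathsf EL+c$. This proves (a). For (b), reveal whether $M\epsilon\le1$, and apply (a) with the estimate $\hat U$ if so and $0$ if not. ∎

Put $S_k=H_kX_k$. The Gaussian maximum-entropy bound gives $I(X,S;Y|[S])\le cn$. Lemma 1(a) bounds both $\operatorname{Ent}([S]|Y)$ and $\operatorname{Ent}([S]\,|\,[X],H)$ by $cn$. The latter entropy dominates $I(X;[S]\,|\,[X])$, because $X$ and $H$ are independent. Hence
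$$\big|I(X;Y)-\mathcal H(S)+\mathcal H(S|X)\big|\le cn,\qquad I(S;Y)\le\mathcal H(S)+cn.\tag{4}$$

For a stationary vector process $U$ with finite variance and spectral distribution function $F_U$,
$$\limsup_{\rho\to\infty}\frac{r_\rho(U)}{\log\rho}\le\int\operatorname{rank}F_U'(\lambda)\,d\lambda.\tag{5}$$
If $U$ is Gaussian, the limit exists and equality holds [10].

### B. Band-Limited Sequences

For $b<1$, let $\mathcal B(b)$ be the class of polynomially bounded sequences whose Fourier transform, as a distribution, is supported in $[-b/2,b/2]$. We apply this notation entrywise. Bandwidths add under multiplication. The paths of fading of bandwidth at most $\beta$ lie in $\mathcal B(\beta)$ almost surely, since their pairing with any test function supported off the band has second moment zero.

Let $q$ be an integer with $b<1/q$. Let $\kappa$ be a filter whose frequency response is smooth, equals $q$ near the band, and is supported in $(-1/(2q),1/(2q))$. Then $\kappa$ decreases faster than every power, and for each residue $t$,
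$$u_k=\sum_{l\equiv t\ (\mathrm{mod}\ q)}\kappa_{k-l}u_l,\qquad u\in\mathcal B(b).\tag{6}$$

Sequences in $\mathcal B(b)$ extend to entire functions $f(z)=\langle\hat f,e^{2\pi i\lambda z}\rangle$. Let $\hat f\ne0$ be a distribution whose support has convex hull $[\lambda_-,\lambda_+]$. The Paley–Wiener–Schwartz theorem and the theory of the Cartwright class [15, Lectures 16–17] give the following.

- **(E1)** The function $f$ has $2r(\lambda_+-\lambda_-)+o(r)$ zeros in $|z|\le r$, counted with multiplicity.
- **(E2)** For every $\varphi$,
$$\limsup_{r\to\infty}r^{-1}\log|f(re^{i\varphi})|=2\pi\max\{-\lambda_-\sin\varphi,-\lambda_+\sin\varphi\}.$$
For almost every $\varphi$ this is a limit.

By (E1), a function of bandwidth less than one that vanishes on $\mathbb Z$ vanishes identically.

For a random sequence $w$ define
$$\ell(w)=\sum_{k=1}^n\mathsf E\log^+(\|w_k\|/\epsilon).$$
The next two lemmas show that describing a band-limited linear constraint on the output costs less entropy than it saves, if the band is narrow enough.

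**Lemma 2.** *Let $w_k\in\mathbb C^p$ have paths in $\mathcal B(b)$, where $b<1/q$. Suppose that $\sup_k\mathsf E\|w_k\|^s\le c$ for some $0<s\le1$. Then, for $n\ge\rho$,*
$$\mathcal H(w)\le\frac{2p+1}{q}\,\ell(w)+cn .$$

*Proof.* Fix a residue $t$. Estimate $w_k$ by (6), using $[w_l]$ for $1\le l\le n$ and omitting the other terms. The error is at most
$$c\epsilon+\sum_{l\notin[1,n]}|\kappa_{k-l}|\,\|w_l\|.$$
The $s$th moments of these errors sum over $1\le k\le n$ to at most $cn\epsilon^s+c$. Since $\log^+x\le x^s/s$, Lemma 1(a) gives
$$\mathcal H(w)\le\sum_{1\le l\le n,\ l\equiv t}\operatorname{Ent}([w_l])+cn.$$
Average over $t$, and apply Lemma 1(a) with $\hat U=0$. ∎

**Lemma 3.** *Let $U_k$ be column vectors and $w_k$ row vectors, both of length $p$. Suppose that $\|U_k\|\le N_k$, $\|w_k\|\le N_k$ and $|w_kU_k|\le\epsilon N_k$, where $N_k\ge1$ and $\sum_{k=1}^n\mathsf E\log N_k\le cn$. Then*
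$$\mathcal H(U|w)\le np\log\rho-2\ell(w)+cn .$$

*Proof.* Given $[w_k]=\omega$ and $L=\lceil\log N_k\rceil$, the vector $U_k$ lies in $\{u:\|u\|\le e^L,\ |\omega u|\le c\epsilon e^L\}$. This set meets at most
$$c\,e^{2pL}\rho^{p-1}\big(1+1/\max\{\epsilon,\|\omega\|\}\big)^2$$
quantization cells. The logarithm of this number is at most $p\log\rho-2\log^+(\|w_k\|/\epsilon)+c(1+L)$. Add $\operatorname{Ent}(L)\le\mathsf EL+c$ and sum over $k$. ∎

## III. A Capacity Lower Bound

In this section and the next, $R\ge T$. Let $J$ consist of the first $T$ columns of $I_R$, and put
$$A_k=J^\dagger H_k,\qquad \tilde S_k=A_kX_k,\qquad K_k=2+\|H_k\|+\|A_k^{-1}\|.$$
After a fixed unitary rotation of the output, we may assume that $A_0$ is almost surely invertible, and that $\mathsf E\log K_0<\infty$ under the logarithmic condition of Theorem 2. Almost every rotation works by Fubini's theorem, because a square corner of a Haar unitary matrix has an integrable log-determinant. By Lemma 1(a), the rotation changes $r_\rho(H|P)$ by $O(1)$.

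At every time we have
$$\begin{gathered}P=H(H^\dagger H)^{-1}H^\dagger,\qquad S=HX,\qquad X=A^{-1}\tilde S,\\ H=PJ(J^\dagger PJ)^{-1}A,\qquad S=PJ(J^\dagger PJ)^{-1}\tilde S.\end{gathered}\tag{7}$$
Each right-hand side is $K_k^c$-Lipschitz within distance $K_k^{-c}$ of its arguments. By Lemma 1(b), the quantized entropy of each left-hand side given those arguments is $\lesssim0$.

In Sections III and IV, the error per symbol hidden in $\lesssim$ is always at most
$$c\big(1+\mathsf E\min\{\log K_0,\log\rho\}\big).\tag{8}$$
This is $o(\log\rho)$ by dominated convergence. It is bounded if $\mathsf E\log K_0<\infty$.

For the lower bound we need only $T(T+1)\beta<1$. Use the inputs
$$X_k=\tfrac12(e_t+\theta U_k),\qquad k\equiv t\pmod T.$$
Here $e_1,\dots,e_T$ is the standard basis, the $U_k$ are IID and uniform on the unit ball, and $\theta\in(0,1)$ is a constant chosen below. The density of $X_k$ is bounded, so $\mathcal H(X)\ge nT\log\rho-cn$.

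We first show that the receiver learns the column space:
$$\mathcal H(P|S)\lesssim0.\tag{9}$$
This is trivial for $R=T$. Otherwise, let $(H',X')$ be a conditionally independent copy of the two-sided pair $(H,X)$ given $[S_1],\dots,[S_n]$. Let $D_k$ consist of the last $R-T$ rows of $H_k$, and define
$$f_k=\det(A_k')\,D_k-D_k'\operatorname{adj}(A_k')A_k .$$
Then $f\in\mathcal B((T+1)\beta)$. The vector $f_kX_k$ is the image of $S_k$ under a linear map that annihilates $S'_k$. Therefore
$$\|f_kX_k\|\le c\epsilon\|H_k'\|^T,\qquad 1\le k\le n.$$

For $l\equiv t$, column $t$ of $f_l$ equals $2f_lX_l-\theta f_lU_l$. Applying (6) with $q=T$ to each column gives
$$\|f_k\|\le\sum_l|\kappa_{k-l}|\big(2\|f_lX_l\|+\theta\|f_l\|\big).$$
Let $s=1/(T+1)$, so that $\mathsf E\|f_l\|^s\le c$ for all $l$. Choose $\theta$ with $\theta^s\sum_l|\kappa_l|^s\le1/2$. Taking $s$th moments and summing, we obtain
$$\sum_{k=1}^n\mathsf E\|f_k\|^s\le cn\epsilon^s+\frac12\sum_{k=1}^n\mathsf E\|f_k\|^s+c,$$
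where the last constant accounts for $l\notin[1,n]$. Hence $\ell(f)\le cn$ for $n\ge\rho$.

The singular values of $H_kA_k^{-1}$ are at least one, and likewise for the copy. Thus
$$\|P_k-P'_k\|\le c\|D_kA_k^{-1}-D_k'A_k'^{-1}\|\le(K_kK_k')^c\|f_k\|.$$
Also $\|P_k-P_k'\|\le c$, so $\ell(P-P')\lesssim0$. Conditional independence gives $\mathcal H(P|S)=\operatorname{Ent}([P]\,|\,[S],P')$. Lemma 1(a) now yields (9).

From (9), (7) and the independence of $X$ and $H$,
$$\mathcal H(S)\gtrsim\mathcal H(P)+\mathcal H(S|P,H)\gtrsim\mathcal H(P)+\mathcal H(X),$$
$$\mathcal H(S|X)\lesssim\mathcal H(H)\le\mathcal H(P)+\mathcal H(H|P).$$
By (4),
$$I(X;Y)\gtrsim nT\log\rho-\mathcal H(H|P).\tag{10}$$

This also gives the lower bound in Theorem 1. For $T\ge R$, a fixed precoder $B$ produces the square channel $H_kB$, to which (10) and (5) apply. So both $\Pi$ and $\Pi_{\rm G}$ are at least the right-hand side of (2). The minimum there is attained, by compactness, lower semicontinuity of the rank, and Fatou's lemma.

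## IV. A Capacity Upper Bound for $R\ge T$

Let $\beta<1/(2T^2)$, and let the input law be arbitrary. Since $X$ and $H$ are independent,
$$\begin{aligned}I([X];[S])&\le\mathcal H(S|P)-\mathcal H(S|X,P)\\&\le\mathcal H(S|P)+\mathcal H(H|S,X,P)-\mathcal H(H|P)\\&\lesssim\mathcal H(\tilde S)+\mathcal H(A|\tilde S,X)-\mathcal H(H|P).\end{aligned}$$
The second step is the chain rule, and the third uses (7). To match (10), it suffices to show that
$$\mathcal H(\tilde S)+\mathcal H(A|\tilde S,X)\lesssim nT\log\rho.\tag{11}$$

Let $a$ be the row of $A$ for which $\alpha=\mathcal H(a|\tilde S,X)$ is largest. Then $\mathcal H(A|\tilde S,X)\le T\alpha$. Let $(A',X')$ be a conditionally independent copy of $(A,X)$ given $[\tilde S]$ and $[X]$, with $A'$ two-sided. Put
$$u_k=a_k-a_k',\qquad w_k=u_k\operatorname{adj}(A_k).$$
Then $u\in\mathcal B(\beta)$ and $w\in\mathcal B(T\beta)$.

We have $|u_kX_k|\le c\epsilon(1+\|A'_k\|)$ and $w_k\tilde S_k=\det(A_k)u_kX_k$. Lemma 3, with $N_k=c(1+\|A_k\|+\|A_k'\|)^{T+1}$, gives
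$$\mathcal H(\tilde S|w)\lesssim nT\log\rho-2\ell(w).\tag{12}$$

Since $u_k=w_kA_k/\det A_k$,
$$\log^+\frac{\|u_k\|}\epsilon\le\log^+\frac{\|w_k\|}\epsilon+\min\{c\log K_k,\ \log\rho+\log^+\|u_k\|\}.$$
Thus $\ell(u)\lesssim\ell(w)$. Lemma 2, with $q=2T$ and $q=2T^2$, gives
$$\mathcal H(w)\lesssim\frac{2T+1}{2T}\ell(w),\qquad\mathcal H(u)\lesssim\frac{2T+1}{2T^2}\ell(w).\tag{13}$$

By conditional independence, $\alpha=\operatorname{Ent}([a']\,|\,[\tilde S],[X],A)$. Given $A$, we can recover $a'_k$ from either $[u_k]$ or $[w_k]$ with error at most $K_k^c\epsilon$. Lemma 1(b) therefore gives
$$\alpha\lesssim\mathcal H(u),\qquad\alpha\lesssim\mathcal H(w|\tilde S).\tag{14}$$

Combining (12)–(14),
$$\begin{aligned}\mathcal H(\tilde S)+T\alpha&=\mathcal H(\tilde S|w)+\mathcal H(w)-\mathcal H(w|\tilde S)+T\alpha\\&\lesssim\mathcal H(\tilde S|w)+\mathcal H(w)+(T-1)\mathcal H(u)\\&\lesssim nT\log\rho-\frac{\ell(w)}{2T^2}.\end{aligned}$$
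This proves (11), and hence (3) with the error (8). Finally, $\mathcal H(H|P)\lesssim\mathcal H(A)$ by (7), so (5) gives $\Pi\ge T-T^2\beta$. Theorem 2 follows. ∎

## V. A Capacity Upper Bound for Gaussian Fading with $T\ge R$

Let $0<\beta<1/(3RT)$ and $j=T-R$. We view the range of $F'(\lambda)$ as a space of $R\times T$ matrices, and define
$$d=\int\operatorname{rank}F'(\lambda)\,d\lambda,\qquad d_0=\max_B\int\dim\{G\in\operatorname{range}F'(\lambda):GB=0\}\,d\lambda.$$
By the rank–nullity theorem, we must prove that $\Pi_{\rm G}\le R-(d-d_0)$.

A fixed precoder leaves up to $d_0$ dimensions of the fading per symbol unobserved. We show that an input which leaves more unobserved forces a band-limited linear constraint on the output, and that this constraint cancels the gain.

### A. Subspaces of Fading Sequences

Fix $\gamma\in(0,1)$. Let $\mathsf V(\lambda)$ project onto the eigenspaces of $F'(\lambda)$ with eigenvalues at least $\gamma$. Let $\mathsf V$ be the corresponding Fourier multiplier on $\ell^2(\mathbb Z;\mathbb C^{R\times T})$. Its diagonal blocks have trace $d_\gamma\le RT\beta$, and $d_\gamma\to d$ as $\gamma\to0$.

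Let $\mathcal K$ be the set of operators $\Gamma$ with $0\le\Gamma\le\mathsf V$. It is compact and metrizable under entrywise convergence. For $\Gamma\in\mathcal K$, let $G$ be a zero-mean Gaussian sequence with covariance $\Gamma$, and define the $T\times T$ matrix
$$\Sigma_k(\Gamma)=\mathsf E[G_k^\dagger G_k].$$
This matrix is linear and monotone in $\Gamma$, and has the same trace as the block $\Gamma_{kk}$. Moreover, $\Sigma_kx=0$ exactly when $g_kx=0$ for every $g$ in the range of $\Gamma$. So its rank is the dimension of the span of the rows of these matrices $g_k$. Let $\sigma_k(\Gamma)$ be its $(j+1)$th largest eigenvalue.

**Lemma 4.** *For every $\delta>0$ there are $\eta>0$ and $n_0$ such that, for all $\Gamma\in\mathcal K$ and $n\ge n_0$,*
$$\sum_{k=1}^n\operatorname{tr}\Gamma_{kk}\le n(d_0+\delta)+\tfrac32RT\beta\,\#\{1\le k\le n:\sigma_k(\Gamma)>\eta\}.$$

*Proof.* Suppose not, and take counterexamples with $\eta\to0$ and $n\to\infty$. Shift each by a time uniform on $\{1,\dots,n\}$. Along a subsequence, the laws converge weakly to the law of a random $\Gamma\in\mathcal K$ that is stationary under time shifts. Since each set $\{\sigma_0>\eta\}$ is open,
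$$\mathsf E\operatorname{tr}\Gamma_{00}\ge d_0+\delta+\tfrac32RT\beta\,\Pr[\sigma_0>0].\tag{15}$$

Let $\Omega$ be the shift-invariant event that $\sigma_k>0$ for some $k$. On $\Omega$, some minor of order $j+1$, formed from rows of sequences in the range of $\Gamma$, is a nonzero element of $\mathcal B(T\beta)$. By (E1), its integer zeros have upper density at most $T\beta<1/3$. Stationarity and Fatou's lemma give $\Pr[\sigma_0>0]\ge\frac23\Pr[\Omega]$.

The contribution of $\Omega$ to the left side of (15) is at most $RT\beta\Pr[\Omega]$. Replacing $\Gamma$ by zero on $\Omega$, we therefore obtain a stationary $\Gamma$ with
$$\mathsf E\operatorname{tr}\Gamma_{00}>d_0,\qquad\sigma_k(\Gamma)=0\ \text{ for all }k.\tag{16}$$

We now deform its range into a time-invariant subspace. Let $\Lambda$ be multiplication by the frequency $\lambda\in[-1/2,1/2]$. For $y\ge0$, let $\mathsf Q_y$ be the orthogonal projection onto $e^{y\Lambda}\,\overline{\operatorname{range}\Gamma}$. Since $\Lambda$ commutes with $\mathsf V$, we have $\mathsf Q_y\in\mathcal K$.

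The operator $e^{y\Lambda}$ translates the entire extension of a sequence in the imaginary direction. By (16), the minors of order $j+1$ vanish on $\mathbb Z$, and hence on $\mathbb C$. Therefore $\sigma_k(\mathsf Q_y)=0$ for all $k$ and $y$.

The formula
$$\mathsf Q_y=e^{y\Lambda}\mathsf Q_0\big(\mathsf Q_0e^{2y\Lambda}\mathsf Q_0+I-\mathsf Q_0\big)^{-1}\mathsf Q_0e^{y\Lambda}$$
shows that $\mathsf Q_y$ is stationary and is differentiable in operator norm. Differentiating $(I-\mathsf Q_y)e^{y\Lambda}\mathsf Q_0=0$ and $\mathsf Q_y^2=\mathsf Q_y$ gives
$$\frac{d\mathsf Q_y}{dy}=(I-\mathsf Q_y)\Lambda\mathsf Q_y+\mathsf Q_y\Lambda(I-\mathsf Q_y).$$

For uniformly bounded, jointly stationary random operators, put $\tau(\mathsf A)=\mathsf E\operatorname{tr}\mathsf A_{00}$. Shifting the summation index shows that $\tau(\mathsf{AB})=\tau(\mathsf{BA})$. With $\mathsf C_y=\Lambda\mathsf Q_y-\mathsf Q_y\Lambda$, it follows that
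$$\frac d{dy}\tau(\mathsf Q_y)=0,\qquad\frac d{dy}\tau(\Lambda\mathsf Q_y)=\tau(\mathsf C_y^\dagger\mathsf C_y)=\mathsf E\sum_k\|(\mathsf C_y)_{k0}\|^2 .$$
Since $\tau(\Lambda\mathsf Q_y)$ is bounded, the last expression tends to zero along some sequence of values of $y$.

Let $\mathsf Q\in\mathcal K$ be a subsequential limit in law along that sequence. It is stationary, it satisfies $\sigma_0(\mathsf Q)=0$, and
$$\tau(\mathsf Q)=\tau(\mathsf Q_0)\ge\tau(\Gamma)>d_0.$$
The entries of the commutator with $\Lambda$ are continuous on $\mathcal K$, so $\mathsf Q$ almost surely commutes with $\Lambda$. It then commutes with the shift $e^{2\pi i\Lambda}$, and is a Fourier multiplier with $0\le\mathsf Q(\lambda)\le\mathsf V(\lambda)$.

Consequently $\Sigma_k(\mathsf Q)$ does not depend on $k$, and its rank is at most $T-R$. Choose $R$ orthonormal vectors in its kernel as the columns of $B$. Then $GB=0$ for all $G$ in the range of $\mathsf Q(\lambda)$, for almost every $\lambda$. Thus, almost surely,
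$$\operatorname{tr}\mathsf Q_{00}=\int\operatorname{tr}\mathsf Q(\lambda)\,d\lambda\le d_0.$$
This contradicts $\tau(\mathsf Q)>d_0$. ∎

### B. The Conditional Output Entropy

Fix $\delta>0$, the corresponding $\eta$, and an integer $\nu\ge2$. Constants may now depend on $\gamma$, $\delta$ and $\nu$. For an arbitrary input law,
$$I(X;Y)=I(S;Y)-I(S;Y|X).\tag{17}$$
Let $\mathsf X$ be the contraction $g\mapsto(g_kX_k)_{k=1}^n$. The fading is Gaussian and $F'(\lambda)\ge\gamma\mathsf V(\lambda)$, so
$$I(S;Y|X)\ge\mathsf E\log\det(I+\rho\,\mathsf{XVX}^\dagger)-cn .$$

For $1\le i<\nu$, let $\Gamma_i$ project onto the spectral subspace of $\mathsf{VX}^\dagger\mathsf{XV}$, within the range of $\mathsf V$, for eigenvalues at most $\rho^{-i/\nu}$. These projections depend on $X$ and decrease with $i$. The number of eigenvalues exceeding $\rho^{-i/\nu}$ is
$$n_i=\operatorname{tr}(\mathsf V-\Gamma_i)\ge nd_\gamma-\sum_{k=1}^n\operatorname{tr}(\Gamma_i)_{kk}.$$
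The log-determinant is at least $\nu^{-1}\sum_in_i\log\rho$.

Let $i_k$ be the largest $i$ with $\sigma_k(\Gamma_i)>\eta$, or zero if there is none. By monotonicity, $i_k$ is also the number of such $i$. Lemma 4 gives
$$I(S;Y|X)\ge\Big[n\big(1-\tfrac1\nu\big)(d_\gamma-d_0-\delta)-\frac{3RT\beta}{2\nu}\sum_{k=1}^n\mathsf E\,i_k\Big]\log\rho-cn.\tag{18}$$

### C. The Output Entropy

Given $X$, draw $R$ independent Gaussian sequences with covariance $\Gamma_i$, and sum, over $r$, the $r$th row of the $r$th sequence. The result is a Gaussian row sequence $g\in\mathcal B(\beta)$ with
$$\mathsf E[g_k^\dagger g_k|X]=\Sigma_k(\Gamma_i),\qquad\sum_{k=1}^n\mathsf E\big[|g_kX_k|^2\,\big|\,X\big]=\operatorname{tr}(\mathsf X\Gamma_i\mathsf X^\dagger)\le nR\rho^{-i/\nu}.\tag{19}$$
Stack $j+1$ independent copies of $g$ to form $M^{(i)}$. All these draws are independent of $H$ given $X$.

Placing $H_k$ above $M_k^{(i)}$ gives a $(T+1)\times T$ matrix. Its signed maximal minors form a row vector $(w_k^{(i)},v_k^{(i)})$, with $w_k^{(i)}$ of length $R$, such that
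$$w_k^{(i)}H_k+v_k^{(i)}M_k^{(i)}=0.\tag{20}$$
The minors lie in $\mathcal B(T\beta)$ and have uniformly bounded moments.

Condition on $X$, and suppose that $\sigma_k(\Gamma_i)\ge\eta$. Then $M_k^{(i)}$ almost surely has independent rows, so its kernel has dimension $R-1$. By (1), $H_k$ is almost surely injective on this kernel. The stacked matrix thus has rank $T$, and its minors do not all vanish. Independence of the rows of $M_k^{(i)}$ and (20) then force $w_k^{(i)}\ne0$.

The conditional law of $w_k^{(i)}$ depends only on $\Sigma_k(\Gamma_i)$, and does so continuously. Under our supposition this matrix lies in a fixed compact set. Since $3RT\beta<1$, there is therefore a constant $\eta'\in(0,1)$ such that
$$\Pr\big[\|w_k^{(i)}\|\ge\eta'\,\big|\,X\big]\ge3RT\beta\quad\text{whenever }\sigma_k(\Gamma_i)\ge\eta.\tag{21}$$

We merge the constraints at the different scales into one. With independent $\zeta_i$ uniform on the unit circle, put
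$$w_k=\epsilon\sum_{i=1}^{\nu-1}\zeta_i\,\rho^{i/(2\nu)}w_k^{(i)}.$$
The function $\log^+\|\cdot\|$ is plurisubharmonic. Averaging over the phases therefore gives at least the value obtained by keeping only one term of the sum. Keeping the term $i_k$ when $i_k>0$, and using (21), we get
$$\ell(w)\ge\frac{3RT\beta}{2\nu}\sum_{k=1}^n\mathsf E\,i_k\,\log\rho-cn.\tag{22}$$

By (20),
$$|w_kS_k|\le\epsilon\sum_i\|v_k^{(i)}\|\,\rho^{i/(2\nu)}\|M_k^{(i)}X_k\|.$$
Also $\epsilon\rho^{i/(2\nu)}\le1$, so $w_k$ has uniformly bounded moments. By (19) and Jensen's inequality, Lemma 3 applies to $S$ and $w$. Lemma 2 applies with $q=2R+1$, because $T\beta<1/(3R)$. Hence
$$\mathcal H(S)\le\mathcal H(w)+\mathcal H(S|w)\le nR\log\rho-\ell(w)+cn.\tag{23}$$

Insert (4), (18), (22) and (23) into (17). The terms containing $i_k$ cancel, leaving
$$C(\rho)\le\big[R-(1-1/\nu)(d_\gamma-d_0-\delta)\big]\log\rho+c .$$
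Let $\rho\to\infty$, and then $\nu\to\infty$, $\delta\to0$ and $\gamma\to0$. This gives $\Pi_{\rm G}\le R-(d-d_0)$. Together with Section III, it proves Theorem 1. ∎

## VI. Asymptotic Analysis for $R>T$

### A. Independent Paths

We prove Theorem 3(a) by showing that $\mathcal H(H|P)\lesssim0$. The continuous-time paths extend to an entire matrix function $H(z)$. Let $A(z)$ be its top $T\times T$ block, with no rotation applied. Let $G$ be any entry, and let $\Delta$ be the difference of two independent copies of $G$.

*Step 1: almost surely, the spectrum of $\Delta$ contains $\pm\beta/2$.* Choose a filter whose response is smooth, nonzero at one endpoint, and supported in a small neighborhood of that endpoint which excludes zero. The filtered version of $G$ has positive variance. By ergodicity, it is almost surely not the zero path.

An atom of a translation-invariant law on continuous paths has only finitely many translates, so it is a constant path. The filter excludes nonzero constants. The law of the filtered path thus has no atoms, and the filtered version of $\Delta$ is almost surely nonzero. Now let the neighborhood shrink.

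*Step 2: almost surely, $H(z)$ has rank $T$ at every $z\in\mathbb C$.* For fixed $z$, the variable $G(z)$ has no atoms. Otherwise $\Pr[\Delta(z+x)=0]$ would be a positive constant for all real $x$. Fubini's theorem would then give $\Delta\equiv0$ with positive probability, contrary to Step 1.

We show by induction on $t\le T$ that the top left $(t+1)\times t$ block has rank $t$ everywhere. The case $t=0$ is empty. Assume the claim for $t-1$. Expansion along column $t$, together with the absence of atoms, shows that the leading $t\times t$ minor is not identically zero. It therefore has countably many zeros, and at each the $t\times t$ block has a one-dimensional kernel. Row $t+1$ is independent of this block, and its entries are independent and atomless. Almost surely it annihilates none of these kernels. This completes the induction, and also proves (1).

*Step 3: almost surely, $\det A$ has $2rT\beta+o(r)$ zeros in $|z|\le r$.* By Step 1, (E2) and Fubini's theorem, each open half-plane contains a fixed direction $\varphi$ such that, for every entry,
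$$r^{-1}\log|\Delta(re^{i\varphi})|\to\pi\beta|\sin\varphi|\quad\text{almost surely}.$$
Fix $\delta>0$, and put $z=re^{i\varphi}$ and $s_r=e^{(\pi\beta-\delta)r|\sin\varphi|}$. Then
$$\sup_{a\in\mathbb C}\Pr[|G(z)-a|\le s_r]^2\le\Pr[|\Delta(z)|\le2s_r]\to0.$$

Each leading minor of $A$ equals the preceding one times the new diagonal entry, plus a term not involving that entry. Conditioning on the other entries gives $\Pr[|\det A(z)|\ge s_r^T]\to1$. Since $\delta$ is arbitrary, (E2) shows that the spectrum of $\det A$ almost surely has convex hull $[-T\beta/2,T\beta/2]$. Apply (E1).

*Step 4: a uniqueness property.* On $\ell^2(\mathbb Z;\mathbb C^R)$, let $\mathsf B$ be a scalar Fourier multiplier that is smooth, nonnegative, and zero exactly on the band. Put
$$\mathsf M=\mathsf B+\operatorname{diag}(I-P_k),$$
and let $\mathsf D_q$ project onto the times in $q\mathbb Z$. We claim that $\mathsf M+\mathsf D_q$ is almost surely injective.

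A sequence $u$ in its kernel is band-limited, lies in the column space of $H_k$ at every $k$, and vanishes on $q\mathbb Z$. The minors of order $T+1$ of $(H(z),u(z))$ vanish on $\mathbb Z$ and have bandwidth at most $(T+1)\beta<1$. So they vanish identically. By Step 2, $u(z)=H(z)\xi(z)$, where $\xi$ is entire and vanishes on $q\mathbb Z$.

By Cramer's rule, $\xi_t\det A$ has bandwidth at most $T\beta$. By Step 3, it has at least $2r(T\beta+1/q)+o(r)$ zeros in $|z|\le r$. Hence $\xi_t\equiv0$ for every $t$ by (E1), and $u=0$.

*Step 5: the entropy bound.* Let a subscript $n$ denote compression to the times $1,\dots,n$. Let $N$ count the eigenvalues of $\mathsf M_n$ below $\eta>0$. The inverse of a compression of a strictly positive operator is at most the compression of its inverse. Together with eigenvalue interlacing, this gives
$$N\le\frac{Rn}q+2\sum_{k=1}^n\operatorname{tr}\big[\eta(\eta I+\mathsf M+\mathsf D_q)^{-1}\big]_{kk}.$$
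The expected summands are $q$-periodic in $k$. By Step 4 and dominated convergence, they tend to zero with $\eta$. Given $\delta>0$, we can thus choose $q$ and $\eta$ so that $\mathsf EN\le\delta n$.

Form $\hat{\mathsf M}_n$ by replacing $P_k$ with $[P_k]$. It differs from $\mathsf M_n$ by at most $c\epsilon$ in operator norm. For small $\epsilon$, it therefore has at most $N$ singular values below $\eta/2$.

Let $h$ be a column of $H$, restricted to the times $1,\dots,n$. The rapidly decreasing filter $\mathsf B$ annihilates the unrestricted column, and $(I-P_k)h_k=0$. Hence
$$\mathsf E\|\hat{\mathsf M}_nh\|^2\le cn\epsilon^2+c.$$

Given $[P]$, describe to precision $\epsilon$ the coordinates of $h$ along the right singular vectors with singular values below $\eta/2$. Their integer parts cost at most $cn$ nats, since $\mathsf E\|h\|^2\le cn$. The refinement costs at most $\delta n\log\rho+cn$ nats.

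For large $n$, the remaining error in $h$ has mean-square norm at most $cn\epsilon^2/\eta^2$. Lemma 1(a) and Jensen's inequality give
$$\mathcal H(h|P)\le\delta n\log\rho+c(\eta)\,n.$$
Sum over the columns. Since $\delta$ is arbitrary, $r_\rho(H|P)=o(\log\rho)$, and Theorem 2 gives $\Pi=T$. ∎

### B. Double Scattering

In Theorem 3(b), the pair $(G,\tilde G)$ is Gaussian with a spectral density, so it is mixing. Both factors almost surely have full column rank. Thus $H$ is ergodic and nondegenerate.

A direct computation shows that the entries of $H$ are uncorrelated at all lags, and that their spectral density is the convolution of those of the factors. Its support is $[-\beta/2,\beta/2]$. The Gaussian fading with this spectrum has independent entries, so part (a) gives $\Pi_{\rm G}=T$.

The matrices $H_k$ and $G_k$ have the same column space. Given $G_k$, each of $H_k$ and $\tilde G_k$ determines the other through a locally Lipschitz map. Lemma 1(b) and the independence of the factors give
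$$\mathcal H(\tilde G)=\mathcal H(\tilde G|G,P)\lesssim\mathcal H(H|P)\lesssim\mathcal H(G|P)+\mathcal H(\tilde G).$$
The proof of (a) gives $\mathcal H(G|P)\lesssim0$. By (5), $r_\rho(\tilde G)/\log\rho\to T^2a$. Theorem 2 now yields $\Pi=T-T^2a$, which proves (b).

For (c), let $\xi_1,\xi_2,\dots$ be independent, with $\xi_i$ uniform on the centered interval of length $2^{-i}\beta$. Take uncorrelated entries whose spectral density is the probability density of $\sum_i\xi_i$. Splitting the sum after $l$ terms realizes this one spectrum by the construction in (b), with $a=(1-2^{-l})\beta$. The resulting pre-logs tend to $T-T^2\beta$. By Theorem 2, no smaller value is possible. ∎

## VII. Summary and Conclusion

Consider nondegenerate stationary fading of bandwidth less than $1/(3RT)$. We showed that the Gaussian law minimizes the pre-log for every mean and spectrum if, and only if, $T\ge R$. In that case a fixed precoder attains the Gaussian pre-log, whatever the correlation between the paths.

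When $R>T$, the receiver can learn the column space of the fading at no cost in pre-log. The loss is the dimension of the uncertainty that remains, and the spectrum does not determine it. The Gaussian model can then predict the coherent value $T$, although other laws with the same spectrum come arbitrarily close to $T-T^2\beta$.

We have not optimized the bandwidth thresholds, but formula (2) needs some restriction. Let $H_k=(G_k,G_{k+1})$, where $\{G_k\}$ is IID Gaussian. The formula gives zero, whereas alternating between the two antennas produces block fading of length two and pre-log $1/2$. The comparison at larger bandwidths, and the exact non-Gaussian pre-log for $T>R$, are not settled here.
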